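# Monotone Distribution-Independent Evolvability of All SQ Learnable Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

An evolution algorithm in Valiant's model is monotone if it converges from every starting hypothesis without losing performance on the way. Feldman (2011) proved that halfspaces with an inverse-polynomial margin are evolvable monotonically and distribution-independently with the quadratic loss and related losses. We extend this conclusion to every concept class that is efficiently learnable from statistical queries (SQs). For the quadratic loss no further extension is possible, so monotone evolvability coincides with SQ learnability. Our algorithm runs in polynomial time and uses randomized hypotheses. It gathers information through mutations that leave the expected loss exactly unchanged and alter its variance.

This algorithm needs the tolerance of selection to be small enough for sampling fluctuations to matter. We complement it with an algorithm that works for all sufficiently accurate estimates of performance and gains a non-negligible amount in every generation until it converges. The second algorithm applies to every SQ learnable class over the Boolean hypercube, but it computes its mutations with an oracle for approximate counting.

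## 1 Introduction

A lineage that meets a new environment has to adapt starting from whatever mechanism it has inherited. It cannot count on surviving a period in which that mechanism gets worse. Valiant's model of evolvability [17] makes it possible to ask what can be acquired under such constraints. In the model, a mutation algorithm proposes variants of the current hypothesis, and a selection rule picks a survivor by comparing empirical performances against an unknown target. The process must reach high performance with polynomial resources from any initial hypothesis.

Two additional requirements are natural. The algorithm should be *distribution-independent*, so that it needs no knowledge of how often different conditions arise. It should also be *monotone*, so that performance never falls. We show that with the quadratic loss, imposing both requirements leaves the full power of distribution-independent statistical query (SQ) learning [13].

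### 1.1 Prior Work

Feldman showed that evolvability with the Boolean loss is equivalent to learning from correlational SQs [4], and that non-linear losses make every SQ learnable class evolvable [5]. These simulations give up performance when they restart from an arbitrary state. Kanade, Valiant and Vaughan [12] reduced the drop in the correlational simulation to any prescribed inverse polynomial. They also defined *strict* monotonicity, which asks for an inverse-polynomial gain in each generation before convergence, and showed that it gives resistance to drifting targets.

Michael [14] gave a monotone algorithm for decision lists over the uniform distribution with the quadratic loss. Feldman [6] then obtained one for every SQ learnable class over any *fixed* distribution. He asked whether this theorem has an analogue for distribution-independent evolution and for other losses.

The broadest published answer that we know of is Theorem 4.6 of [7]. It states that halfspaces with an inverse-polynomial margin evolve monotonically and distribution-independently with every *well-behaved* loss. It extends to classes that embed efficiently into such halfspaces [7, Corollary 4.9]. The same paper shows that with the Boolean loss even conjunctions are not evolvable distribution-independently.

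| Distribution | Concept class | Monotone | Reference |
|---|---|---|---|
| All | SQ learnable | no | [5] |
| Fixed | SQ learnable | yes | [6] |
| All | conjunctions | yes | [6] |
| All | large-margin halfspaces | yes | [7] |
| All | SQ learnable | yes | Theorem 4.1 |
| All | SQ learnable over $\{0,1\}^n$ | strictly, with a $\Sigma_2^p$ oracle | Theorem 5.1 |

Table 1: Evolvability with the quadratic loss.

### 1.2 Our Results

Our main result, Theorem 4.1, is that every efficiently SQ learnable class is evolvable monotonically and distribution-independently in the model of [7]. This answers the question from [6]. The theorem covers the quadratic loss, all power losses with exponent greater than 1, and all well-behaved losses except those tracing the curve of the spherical scoring rule. It yields a characterization for the quadratic loss (Corollary 4.6). It also applies to classes that cannot be embedded into halfspaces of polynomial dimension with any margin (Corollary 4.7).

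The difficulty is that earlier simulations answer a query by changing performance. In a monotone process each such change uses up some of the remaining room for improvement, and an arbitrary initial state may have none left. We instead encode the query in the *variance* of the loss. Of two mutants with the same expected loss as their parent, the one with the larger variance is more likely to look beneficial on a sample. An entire SQ algorithm can therefore be run at exactly constant performance. Its output is then offered to selection with a small random handicap. The handicap makes near-ties unlikely, so a worse hypothesis is almost never adopted.

Two features of this result should be kept in mind. First, our hypotheses are randomized, as the definition in [7] allows; we claim nothing for deterministic hypotheses. Second, the tolerance $t$ and sample size $s$ must satisfy $\lambda^2\le t\sqrt s\le\lambda$ for an inverse polynomial $\lambda$. The definition allows this as well, but the algorithm would not work if selection saw exact performances.

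Theorem 5.1 removes the second restriction, covers every well-behaved loss, and gives strict monotonicity. The price is a $\Sigma_2^p$ oracle in the mutation algorithm. Here each hypothesis carries a model of the labeled distribution, arranged so that correcting the model is itself a beneficial mutation.

Several ingredients come from earlier work. Storing the transcript of a learner in the representation, and making test mutations rare in the pool, come from [4]. Reading general SQs off a non-linear loss comes from [5]. Mixing a main hypothesis with a low-weight component that runs a simulation comes from [12]. That selection can respond to variance is familiar in population genetics [10]. In Section 5, running a learner against a model to obtain either a good hypothesis or a distinguishing query follows [6, 8] (see also [11]), and the potential is that of the $p$-norm algorithms [9].

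## 2 Preliminaries

The domain $X$ has an implicit dimension $n$, and $\Omega=X\times\{-1,1\}$. A *target* is a pair $(D,f)$ of a distribution on $X$ and a function $f:X\to\{-1,1\}$. We work with arbitrary sets $\mathcal Z$ of targets. The distribution-independent problem for a class $C$ is the set of all pairs with $f\in C$. When the target is fixed, we write
$$\overline\psi=\mathbf E_{x\sim D}[\psi(x,f(x))]\qquad\text{and}\qquad \mathrm{err}(h)=\mathbf{Pr}_D[h\ne f].$$
Throughout, $0<\epsilon<1$, and "polynomial" means bounded by a polynomial in $n$ and $1/\epsilon$.

### 2.1 The Statistical Query Model

An SQ algorithm submits circuits $\psi:\Omega\to\{-1,1\}$. An answer is *valid* for tolerance $\tau$ if it is within $\tau$ of $\overline\psi$. The set $\mathcal Z$ is *efficiently SQ learnable* if some polynomial-time algorithm with polynomial $1/\tau$ has the following guarantee. For each target in $\mathcal Z$ and each way of giving valid answers, with probability at least $2/3$ it outputs a Boolean circuit $h$ with $\mathrm{err}(h)\le\epsilon$.

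We denote by $\mathcal B$ such a learner run with accuracy $\epsilon/8$. We may assume that its tolerance $\tau\le1$ is a power of two. By clocking and padding, we may also assume that on every sequence of answers, valid or not, it makes exactly $q\ge1$ queries and outputs a circuit in polynomial time.

### 2.2 Definition of Evolvability

We follow [7, Section 2.4]. A loss is a function $L:\{-1,1\}\times[-1,1]\to[0,2]$, normalized so that $L(y,y)=0$ and $L(y,-y)=2$. In this normalization the quadratic loss is $(y-z)^2/2$.

A hypothesis $r$ is a possibly randomized map from $X$ to $[-1,1]$, which uses fresh coins in each evaluation. Its expected loss is
$$\ell(r)=\mathbf E[L(f(x),r(x))],$$
where the expectation is over $x\sim D$ and the coins. Its performance is $1-\ell(r)$. Its empirical performance $\widehat P(r)$ is one minus its average loss on $s$ independent examples.

An evolution algorithm consists of a class $R$ of representations of hypotheses and a randomized polynomial-time mutation algorithm $M(r,\epsilon)$ with outputs in $R$. The class $R$ does not depend on $\epsilon$.

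One generation of the rule $\mathtt{SelNB}[L,t,p,s]$ runs $M(r,\epsilon)$ independently $p$ times to form a pool. It computes one empirical performance for each distinct representation among $r$ and the pool. A member $r'$ of the pool is *beneficial* if $\widehat P(r')\ge\widehat P(r)+t$, and *neutral* if $|\widehat P(r')-\widehat P(r)|<t$. The survivor is drawn from the beneficial members in proportion to their multiplicities. If there are none, it is drawn in the same way from the neutral members. If there are none of those either, the process fails.

The set $\mathcal Z$ is *evolvable* if there are an evolution algorithm and polynomials $1/t,p,s,g$ such that, for every target in $\mathcal Z$ and every $r_0\in R$, the survivors $r_1,r_2,\dots$ satisfy $\ell(r_g)<\epsilon$ with probability at least $1-\epsilon$. *Monotone* evolvability further requires that, with probability at least $1-\epsilon$, no $r_i$ with $i\le g$ is worse than $r_0$. We will prove that the loss does not increase in any generation.

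## 3 Hypotheses with Adjustable Mean and Variance of the Loss

We only need conditions on the loss near the two ends of $[-1,1]$. Write $L_+(z)=L(1,z)$ and $L_-(z)=L(-1,z)$.

**Definition 3.1** *A loss $L$ is* soft *if there are constants $0<A\le1\le B$, $0<c\le1$ and $0<\delta_0\le1/2$ such that, for $y=\pm1$ and $0<\delta\le\delta_0$,*
$$L(y,(1-\delta)y)\le B\delta^{1+c}\qquad\text{and}\qquad A\delta\le 2-L(y,-(1-\delta)y)\le B\delta .$$
*It is* spherical *if $(2-L_+)^2+(2-L_-)^2$ is identically 4.*

A well-behaved loss in the sense of [7, Definition 4.3] is monotone and twice differentiable in $z$, with second derivative bounded above. Its derivative is zero at $z=y$ and non-zero at $z=-y$. By Taylor's theorem it is soft with $c=1$.

The power loss $|y-z|^d/2^{d-1}$ is soft for every $d>1$, and it is never spherical. Indeed, the spherical identity forces $L_+(1-\delta)=\Theta(\delta^2)$, hence $d=2$. For $d=2$ the identity fails at $z=0$.

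**Lemma 3.2** *Let $L$ be soft and not spherical. There are a finite set $Y\subset[-1,1]$ and constants $m_{\pm1}$, $m'_{\pm1}$ and $\omega,\nu\in(0,1]$ with the following property. For all $u,v\in[-1,1]^{\{-1,1\}}$ there is a distribution $P_{u,v}$ on $Y$, affine in $(u,v)$, such that for $z\sim P_{u,v}$ and both labels $y$,*
$$\mathbf E[L(y,z)]=m_y+\omega u_y,\qquad \mathbf E[L(y,z)^2]=m'_y+\omega v_y,\qquad \mathbf{Var}[L(y,z)]\ge\nu .$$
*If $L$ is soft and spherical, the same holds without the middle identity.*

**Proof:** Suppose that $\alpha L_+^2+\alpha'L_++\beta L_-^2+\beta'L_-+\eta$ vanishes identically, and put $G(w)=\beta w^2+\beta'w+\eta$. Taking $z=1$ gives $G(2)=0$. At $z=1-\delta$ we have $L_+=o(\delta)$ and $2-L_-=\Theta(\delta)$, so $G'(2)=0$ as well. Thus $\beta'=-4\beta$ and $\eta=4\beta$. Symmetrically, $\alpha'=-4\alpha$ and $\eta=4\alpha$. The relation is therefore
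$$\alpha\left((2-L_+)^2+(2-L_-)^2-4\right)=0 .$$
It follows that $1,L_+,L_-$ are linearly independent. If $L$ is not spherical, so are $1,L_+,L_-,L_+^2,L_-^2$.

In the latter case choose five points $Y$ on which these five functions are independent. Let $P$ be a distribution on $Y$ with masses in $\{1/4,1/8\}$, and let $m_y,m'_y$ be the first two moments of $L(y,\cdot)$ under $P$. There is a unique signed measure $\pi_{u,v}$ on $Y$ of total mass zero under which $L(y,\cdot)$ integrates to $u_y$ and $L(y,\cdot)^2$ integrates to $v_y$. It is linear in $(u,v)$.

For a small constant $\omega$, all masses of $P_{u,v}=P+\omega\pi_{u,v}$ are at least $1/16$. Neither $L_+$ nor $L_-$ is constant on $Y$, which gives the variance bound. In the spherical case use the same argument with three points and the functions $1,L_+,L_-$. ∎

To sample $P_{u,v}$, round the four parameters independently and without bias to $\pm1$. Then sample one of sixteen fixed distributions that depend only on $L$. If $L$ is rational on $Y$, then $\omega$ can be chosen to make these distributions dyadic, so that fair coins suffice. This is the case for the quadratic loss, with $Y=\{0,\pm1/2,\pm1\}$. For other losses we regard the sixteen distributions as constants of the algorithm.

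All our hypotheses have the form $H[h,\delta,u,v]$. The *core* $h$ is a Boolean circuit, and the *level* $\delta\le\delta_0$ is a power of two. The functions $u,v:\Omega\to[-1,1]$ are given by circuits with dyadic outputs. On input $x$ the hypothesis outputs

- $(1-\delta)h(x)$, with probability $1-\delta^2$;
- a draw from $P_{u(x,\cdot),v(x,\cdot)}$, with probability $\delta^2$.

By Lemma 3.2, for $r=H[h,\delta,u,v]$,
$$\mathbf E[L(y,r(x))]=K_1(x,y)+\omega\delta^2u(x,y),\qquad \mathbf E[L(y,r(x))^2]=K_2(x,y)+\omega\delta^2v(x,y),\tag{1}$$
where $K_1,K_2$ depend only on $h$ and $\delta$. The second identity is asserted only for non-spherical losses.

Given $\epsilon$, let $\delta_*$ be the largest level with $(B+4)\delta_*^c\le A\epsilon/16$, and let $\delta_-=A\delta_*/(2B)$. Both are at least polynomial in $\epsilon$. Since $R$ cannot depend on $\epsilon$, the initial level may be too small for (1) to be useful. We call a hypothesis *frozen* if its level is below $\delta_-$. The second part of the next lemma provides a way out of such states.

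**Lemma 3.3** *Let $r,r'$ be hypotheses of the above form, where $\ell(r)\ge\epsilon$ and $r'$ has level $\delta_*$.*

1. *If the core of $r'$ has error at most $\epsilon/8$, then $\ell(r')\le\epsilon/2\le\ell(r)-\delta_*^2$.*
2. *If $r$ is frozen and $r'$ has the same core as $r$, then $\ell(r')\le\ell(r)-\delta_*^2$.*

**Proof:** The branch of probability $\delta^2$ changes the expected loss by at most $2\delta^2$. So if a hypothesis has level $\delta$ and its core has error $e$, its expected loss lies between
$$(2-B\delta)e-2\delta^2\qquad\text{and}\qquad(2-A\delta)e+(B+2)\delta^{1+c}.\tag{2}$$
In the first case this gives $\ell(r')\le\epsilon/4+\epsilon/16$. Also $\delta_*^2\le\epsilon/2$.

In the second case $\epsilon\le\ell(r)\le2e+\epsilon/16$, so $e\ge\epsilon/4$. The level $\delta$ of $r$ satisfies $B\delta\le A\delta_*/2$. Applying (2) to both hypotheses,
$$\ell(r)-\ell(r')\ge\frac{A\delta_*e}{2}-(B+4)\delta_*^{1+c}\ge\frac{A\epsilon\delta_*}{16}\ge\delta_*^2 .\qquad∎$$

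## 4 Monotone Evolvability of SQ Learnable Classes

**Theorem 4.1** *Let $L$ be soft and not spherical, and let $\mathcal Z$ be efficiently SQ learnable. There are an evolution algorithm $(R,M)$ and polynomials $p,g,s_0,1/\lambda$ such that the following holds whenever $s\ge s_0$ and $\lambda^2\le t\sqrt s\le\lambda$. For every target in $\mathcal Z$ and every $r_0\in R$, with probability at least $1-\epsilon$ the survivors under $\mathtt{SelNB}[L,t,p,s]$ satisfy*
$$\ell(r_0)\ge\ell(r_1)\ge\dots\ge\ell(r_g)\qquad\text{and}\qquad\ell(r_g)<\epsilon .$$
*In particular, $\mathcal Z$ is monotonically evolvable with $L$.*

### 4.1 The Algorithm

We fix the parameters in the following order:
$$\lambda=\delta_-\sqrt\nu,\qquad \rho=\frac{\lambda^2\delta_-^2\omega\tau}{280},\qquad J=\frac4\tau+1,\qquad m=\left\lceil\frac{8\ln(6qJ)}{\rho^2}\right\rceil,$$
$$N=qJm,\qquad T=\left\lceil\frac{512(2N+3)}{\epsilon}\right\rceil .$$
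Let $p$ be the least power of two that is at least $32T/\epsilon$, and put
$$g=4pT,\qquad \Delta=\frac{\omega\delta_*^2}{p},\qquad s_0=\max\left\{\frac{16}{(\lambda\rho)^2},\ \frac{64p}{\Delta^2}\right\}.$$

**Running $\mathcal B$ from a sequence of signs.** We replace each query $\psi$ of $\mathcal B$ by $Jm$ *probes*. A probe is a function $v:\Omega\to[-1,1]$, and it is answered by a sign. For each of the $J$ thresholds $\theta\in\{-1,-1+\tau/2,\dots,1\}$, issue the probe $(\psi-\theta)/2$ a total of $m$ times. Answer the query with the largest $\theta$ whose $m$ signs have a positive sum, or with $-1$ if there is no such $\theta$.

A *record* consists of a full string of coins for $\mathcal B$ and a list of at most $N$ signs. A record with fewer than $N$ signs determines the next probe. A record with $N$ signs is *complete* and determines the output of $\mathcal B$. Both can be computed in polynomial time. The empty string is not a record.

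**Representations.** A member of $R$ is a hypothesis $H[h,\delta,u,v]$ with constant $u$, together with an arbitrary string called its *memory*. We use two kinds of mutations.

- A *twin* of $r$ has the same $h$, $\delta$ and $u$ as $r$. By (1), it has exactly the same expected loss.
- A *jump* to a core $h'$ is $H[h',\delta_*,j/p,0]$ with empty memory, where $j$ is uniform in $\{1,\dots,p\}$.

**Mutations.** A *proposal* from $r$ is drawn according to the first of the following cases that applies.

1. If $r$ is frozen, jump to the core of $r$.
2. If the memory is not a record, take the twin with $v=0$ whose memory is a record with fresh coins and no signs.
3. If the memory is an incomplete record with next probe $v$, choose a uniform sign $\xi$. Take the twin whose fourth parameter is $\xi v$ and whose record has $\xi$ appended.
4. If the memory is a complete record with output $h'$, jump to $h'$ with probability $1/2$. Otherwise take the twin with $v=0$ and empty memory.

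A proposal always differs from $r$ as a representation. The mutation algorithm $M$ outputs a proposal with probability $1/p^2$, and outputs $r$ otherwise. It runs in polynomial time and does not depend on $s$ or $t$. Every representation it reaches has size at most $|r_0|$ plus a polynomial.

### 4.2 Analysis

For $r'\ne r$ define
$$\mathrm{acc}(r,r')=\mathbf{Pr}\left[\widehat P(r')\ge\widehat P(r)+t\right].$$
The difference $\widehat P(r')-\widehat P(r)$ is the average of $s$ independent copies of a variable $W$, the loss in one evaluation of $r$ minus the loss in one evaluation of $r'$. We have $|W|\le2$ and $\mathbf E W=\ell(r)-\ell(r')$.

We first study the *ideal chain*. In each step it draws a proposal $r'$ from its state $r$ and moves to $r'$ with probability $\mathrm{acc}(r,r')$.

**Lemma 4.2** *Suppose that $r$ is not frozen.*

1. *Every twin $r'\neq r$ has $\mathrm{acc}(r,r')\ge1/8$.*
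2. *Let $r_+,r_-$ be twins, both different from $r$, with fourth parameters $v$ and $-v$. If $\overline v\ge\tau/4$, then $\mathrm{acc}(r,r_+)-\mathrm{acc}(r,r_-)\ge\rho$.*

**Proof:** For a twin, $\mathbf EW=0$. Let $V=\mathbf EW^2$. Conditioning on everything except the twin's draw from $P_{u,v}$ shows that $V\ge\delta^2\nu\ge\lambda^2$. Also $V\le4$.

Let $Q$ be the upper tail function of the standard normal distribution and $\varphi$ its density. By the Berry–Esseen theorem with constant 1 [18], the tail probabilities of the normalized sum of $s$ copies of $W$ differ from $Q$ by at most $\mathbf E|W|^3/(V^{3/2}\sqrt s)$. Since $\mathbf E|W|^3\le2V$,
$$\left|\mathrm{acc}(r,r')-Q\left(t\sqrt{s/V}\right)\right|\le\frac{2}{\lambda\sqrt s}\le\frac\rho2 .\tag{3}$$
The argument of $Q$ is at most 1, and $Q(1)>0.15$. As $\rho\le1/280$, the first claim follows.

For the second claim, expand $W^2$ into two squares and a cross term. The two evaluations use independent coins, so by (1) the expectation of the cross term does not depend on the fourth parameter. Hence the variances $V_\pm$ corresponding to $r_\pm$ satisfy
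$$V_+-V_-=2\omega\delta^2\,\overline v\ge\omega\delta_-^2\tau/2 .$$
For $V\in[\lambda^2,4]$,
$$\frac{d}{dV}Q\left(t\sqrt{s/V}\right)=\varphi\left(t\sqrt{s/V}\right)\frac{t\sqrt s}{2V^{3/2}}\ge\frac{\varphi(1)\lambda^2}{16}\ge\frac{\lambda^2}{70}.$$
The two normal approximations therefore differ by at least $2\rho$. Applying (3) to each of them proves the claim. ∎

**Lemma 4.3** *Let $r'$ be a jump from any $r$ to any fixed core.*

1. *The probability, over $j$ and the samples, that $r'$ is beneficial while $\ell(r')>\ell(r)$ is at most $2/p$.*
2. *For each $j$ with $\ell(r')\le\ell(r)-\delta_*^2$, we have $\mathrm{acc}(r,r')\ge1/2$.*

**Proof:** By Chebyshev's inequality, the average of $s$ copies of $W$ deviates from $\mathbf EW$ by $\Delta/4$ or more with probability at most $64/(s\Delta^2)\le1/p$. Moreover, $0<t\le1/\sqrt s\le\Delta/8$. Since $\delta_*^2\ge\Delta$, the second claim follows.

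By (1), the values of $\ell(r')$ for $j=1,\dots,p$ form an arithmetic progression with difference $\Delta$. So at most one $j$ has $0<\ell(r')-\ell(r)<\Delta$, and it is chosen with probability $1/p$. Every other $j$ that increases the loss has $\mathbf EW\le-\Delta$. For such $j$ the jump is beneficial with probability at most $1/p$. ∎

**Lemma 4.4** *From every initial state, with probability at least $1-\epsilon/4$, the ideal chain visits a state with $\ell<\epsilon$ within $T$ steps.*

**Proof:** Stop the chain at the first such visit. Until then, every step is a move with probability at least $1/16$. In case 1 this follows from Lemmas 3.3(2) and 4.3(2). In the other cases it follows from Lemma 4.2(1).

We claim that from every state the chain stops within $2N+3$ moves with probability at least $1/8$. No move leads to a frozen state. So within $N+1$ moves the chain has either stopped or reached case 2. The next move creates a record. Its coins are uniform, because the acceptance probability does not depend on the memory. The following $N$ moves complete the record without changing the expected loss.

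Consider one of these $N$ moves, with probe $v$, and let $a_\pm$ be the acceptance probabilities of the two possible proposals. Given the past, the appended sign $\xi$ has mean $(a_+-a_-)/(a_++a_-)$. If $|\overline v|\ge\tau/4$, Lemma 4.2(2) shows that $\xi\cdot\mathrm{sign}(\overline v)$ has conditional mean at least $\rho/2$. By the Azuma–Hoeffding inequality, the sum of the $m$ signs for this probe then has the sign of $\overline v$, except with probability
$$e^{-m\rho^2/8}\le\frac1{6qJ}.$$

Thus with probability at least $5/6$, for every query $\psi$, each threshold $\theta\le\overline\psi-\tau/2$ gets a positive sum and each threshold $\theta\ge\overline\psi+\tau/2$ gets a negative sum. The grid has spacing $\tau/2$, so in this event all answers are valid.

The answers depend on the coins of $\mathcal B$ only through its queries. Replacing each invalid answer by the exact value would therefore give a valid oracle, and would change the run with probability at most $1/6$. Hence the output $h'$ has error at most $\epsilon/8$ with probability at least $2/3-1/6=1/2$. In that event, by Lemmas 3.3(1) and 4.3(2), the next move is with probability at least $1/4$ a jump to a state with $\ell\le\epsilon/2$. This proves the claim.

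The expected number of moves before stopping is therefore at most $8(2N+3)$. The expected number of steps is at most $128(2N+3)\le\epsilon T/4$, and Markov's inequality completes the proof. ∎

**Proof of Theorem 4.1:** Consider one generation with parent $r$. If the pool contains no proposal, then $r$ survives. The pool contains two or more proposals with probability at most $1/(2p^2)$. It contains exactly one proposal $r'$ with probability
$$\pi=\frac1p\left(1-\frac1{p^2}\right)^{p-1}\in\left[\frac1{2p},\frac1p\right].$$
In that case $r'$ survives if it is beneficial. If it is not, then $r$ is neutral and fills $p-1$ places of the pool, so $r$ survives with probability at least $1-1/p$.

Compare the real process with one that, in each generation, takes a step of the ideal chain with probability $\pi$ and otherwise stays in place. By the above, the two can be coupled to agree for $g$ generations except with probability $2g/p^2=8T/p\le\epsilon/4$. For the comparison process we exclude three further events.

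- *It takes fewer than $T$ ideal steps.* The number of steps is binomial with mean between $2T$ and $4T$. By Chebyshev's inequality, this event has probability at most $2/T\le\epsilon/4$.
- *Its first $T$ ideal steps visit no state with $\ell<\epsilon$.* By Lemma 4.4, this has probability at most $\epsilon/4$.
- *Some step increases the expected loss.* Only a jump can do so. By Lemma 4.3(1), this has probability at most $g\pi\cdot2/p\le8T/p\le\epsilon/4$.

Outside these four events, the expected loss never increases and is below $\epsilon$ by generation $g$. ∎

**Remark 4.5** *The proof applies whether the members of the pool are evaluated on independent samples or, as in [12], on a common sample. It only needs different evaluations to use independent coins.*

### 4.3 Consequences

That evolvability implies SQ learnability is due to Valiant [17] and, for general losses, Feldman [5]. Since our algorithm makes use of sampling fluctuations, we check that these can be simulated too. In the next statement, empirical performances use independent samples, and hypotheses are evaluated in polynomial time and output binary fractions.

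**Corollary 4.6** *With the quadratic loss, a set of targets is monotonically evolvable if and only if it is efficiently SQ learnable.*

**Proof:** One direction is Theorem 4.1. For the other, we simulate an evolution algorithm run with accuracy $\epsilon/20$.

The loss of a hypothesis on one example is a number with polynomially many bits. Its distribution function can be estimated at any point to within $\eta$ by SQs, averaging over sampled coins of the hypothesis. Binary search then finds approximate quantiles at heights $\eta,2\eta,\dots,1$. The uniform distribution on these quantiles is within $2\eta$ of the true one in Kolmogorov distance. This distance is subadditive under independent sums, so we can sample each empirical performance to within Kolmogorov distance $2s\eta$.

Replace the at most $p+1$ empirical performances of a generation by simulated ones, one at a time. With the other values fixed, the sets of beneficial and neutral members are constant on each of at most $2p+1$ intervals of the replaced value. So the whole simulated run is within total variation distance $O(gp^2s\eta)$ of the real run. This is small for a suitable inverse polynomial $\eta$.

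Finally, an output of the wrong sign has loss at least $1/2$. If $\ell(r_g)<\epsilon/20$, the sign of $r_g$ with randomly fixed coins therefore has error at most $\epsilon$ with probability at least $9/10$. ∎

Theorem 4.1 applies to the standard SQ learnable classes. These include all halfspaces over $\{0,1\}^n$ [2, 3], and hence all polynomial threshold functions of constant degree. It also goes beyond what embeddings into halfspaces can provide. Patel [15] constructs a class that is distribution-independently SQ learnable to error $0.01$ in polynomial time, but whose representation by halfspaces requires $n^{\omega(1)}$ features. SQ boosting [1] reduces the error to any $\epsilon$, and we obtain the following.

**Corollary 4.7** *Some concept class is evolvable monotonically and distribution-independently with the quadratic loss although it has no embedding into halfspaces of polynomial dimension.*

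## 5 Strictly Monotone Evolvability with Accurate Selection

We now dispense with sampling fluctuations. Only the first identity in (1) is used, so spherical losses are included.

We rely on Stockmeyer's theorem [16]: every $\#\mathrm P$ function can be approximated within a factor $1\pm\eta$ by a deterministic algorithm with a $\Sigma_2^p$ oracle, in time polynomial in the input length and $1/\eta$. In particular, this applies to the sum over all inputs of a non-negative dyadic function given by a circuit.

**Theorem 5.1** *Let $L$ be soft, and let $\mathcal Z$ be an efficiently SQ learnable set of targets over $\{0,1\}^n$. There are a class $R$ of efficiently evaluable hypotheses, a polynomial-time mutation algorithm with a $\Sigma_2^p$ oracle, and polynomials $p,g,1/\Gamma$ with the following property. Let selection use pool size $p$, tolerance $\Gamma/2$, and arbitrary estimates within $\Gamma/8$ of the true performances. Then for every target in $\mathcal Z$ and every $r_0\in R$, with probability at least $1-\epsilon/2$:*

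1. *each of the first $g$ generations either keeps its parent or lowers the expected loss by at least $\Gamma/4$;*
2. *the latter happens whenever the parent has expected loss at least $\epsilon$;*
3. *$\ell(r_g)<\epsilon$.*

By Hoeffding's inequality, empirical performances are this accurate throughout the run, with probability at least $1-\epsilon/2$, for every sample size beyond $O(\Gamma^{-2}\log(pg/\epsilon))$.

**Proof:** Let $k=n+1$, and let $U$ be the uniform distribution on the $2^k$ points of $\Omega$. Call a dyadic function $F\ge0$ on $\Omega$ *admissible* if $\mathbf E_U[F^k]\le1$. An admissible function satisfies $F\le2$ everywhere.

Let $R$ consist of the triples $(h,\delta,F)$ in which $F$ is an admissible function given by a circuit. Such a triple represents $H[h,\delta,1-F,0]$. Admissibility is part of the definition of $R$, and every mutation will preserve it. By (1), raising $\overline F$ by some amount lowers the expected loss by $\omega\delta^2$ times that amount.

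When $F\not\equiv0$, let $\mu_F$ be the distribution on $\Omega$ proportional to $F^{k-1}$. It serves as a model of the labeled examples. Fix a power of two $\eta$ between $\tau/(1024k)$ and $\tau/(512k)$, and write $w_+=\max\{w,0\}$.

**Lemma 5.2** *Let $F$ be admissible.*

1. *If $\mathbf E_U[F^k]\le1/2$, then $F+\eta$ is admissible.*
2. *If $\mathbf E_U[F^k]\ge1/4$, and $\phi$ is a dyadic function with $|\phi|\le3$ and $\mathbf E_{\mu_F}[\phi]\le-\tau/4$, then $(F+\eta\phi)_+$ is admissible.*

**Proof:** In the first case the $L^k(U)$ norm of $F$ is at most $2^{-1/k}\le1-1/(2k)$, and $\eta\le1/(2k)$.

In the second case, $F\le2$ gives $\mathbf E_U[F^{k-1}]\ge1/8$. Hence $\mathbf E_U[F^{k-1}\phi]\le-\tau/32$. The $L^k(U)$ norm of $F+3\eta$ is at most $1+1/k$, so $\mathbf E_U[(F+3\eta)^{k-2}]\le3$. Taylor's theorem for $w\mapsto w_+^k$ now gives
$$\mathbf E_U[(F+\eta\phi)_+^k]\le\mathbf E_U[F^k]+k\eta\,\mathbf E_U[F^{k-1}\phi]+\frac{9k^2\eta^2}{2}\,\mathbf E_U[(F+3\eta)^{k-2}].$$
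The right side is at most $1-k\eta\tau/32+14k^2\eta^2\le1$. ∎(Lem. 5.2)

A *candidate* for $r=(h,\delta,F)$ is produced as follows.

1. If $r$ is frozen, return $(h,\delta_*,0)$.
2. Otherwise estimate $\mathbf E_U[F^k]$ within a factor $1\pm1/4$. If the estimate is at most $3/8$, then the true value is at most $1/2$. In this case return $(h,\delta,F+\eta)$.
3. Otherwise the true value is at least $1/4$. Run $\mathcal B$ with fresh coins, answering its $i$th query $\psi_i$ by a dyadic $\theta_i\in[-1,1]$ within $\tau/4$ of $\mathbf E_{\mu_F}[\psi_i]$. Let $h'$ be its output, and put $\phi_{i,\xi}=\xi(\psi_i-\theta_i)-\tau/2$ for $\xi=\pm1$. Return a uniformly random member of the list consisting of $(h',\delta_*,0)$ and the $2q$ triples $(h,\delta,(F+\eta\phi_{i,\xi})_+)$.

Each $\theta_i$ is obtained by approximating the sums of $F^{k-1}$ over $\{\psi_i=1\}$ and over $\Omega$. The procedure therefore takes polynomial time with the oracle. We have $|\phi_{i,\xi}|\le3$ and $\mathbf E_{\mu_F}[\phi_{i,\xi}]\le-\tau/4$, so by Lemma 5.2 all candidates belong to $R$. An update appends one query circuit, one addition and one truncation to the circuit for $F$. Over polynomially many generations, sizes stay polynomial in $|r_0|$, $n$ and $1/\epsilon$.

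Set $\Gamma=\omega\delta_-^2\eta\tau/2$, which is at most $\delta_*^2$. We claim that if $\ell(r)\ge\epsilon$, then the candidate lowers the expected loss by at least $\Gamma$ with probability at least $1/(5q)$. In case 1 this follows from Lemma 3.3(2), and in case 2 from (1).

In case 3, suppose first that some $\theta_i$ is not a valid answer for the target. For one choice of $\xi$ we then have $\overline{\phi_{i,\xi}}\ge\tau/2$. Truncation at zero only increases a function, so the corresponding update raises $\overline F$ by at least $\eta\tau/2$. It therefore gains at least $\Gamma$. If instead all answers are valid and $\mathrm{err}(h')\le\epsilon/8$, then $(h',\delta_*,0)$ gains at least $\Gamma$ by Lemma 3.3(1).

The remaining event is that all answers are valid and $\mathrm{err}(h')>\epsilon/8$. Comparison with an oracle that corrects invalid answers shows that it has probability at most $1/3$. The candidate thus gains $\Gamma$ with probability at least $2/(3(2q+1))\ge1/(5q)$, as claimed.

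Finally, let
$$g=\lceil8/\Gamma\rceil,\qquad\beta=\frac{\epsilon}{4g},\qquad p=\left\lceil\frac{5q}{\beta}\ln\frac1\beta\right\rceil .$$
The mutation algorithm returns a candidate with probability $\beta$, and returns $r$ otherwise. By the accuracy of the estimates, every member of the pool that gains at least $\Gamma$ is beneficial, and every beneficial member gains at least $\Gamma/4$.

A generation can go wrong in two ways. First, when $\ell(r)\ge\epsilon$ the pool may contain no member that gains $\Gamma$. This has probability at most $(1-\beta/(5q))^p\le\beta$. Second, there may be no beneficial member and $r$ may fail to survive. Given the pool, the probability of this is at most the fraction of the pool that differs from $r$, and that fraction has expectation at most $\beta$.

With probability at least $1-2g\beta=1-\epsilon/2$, neither happens in the first $g$ generations. This proves the first two assertions. The third follows because $\ell(r_0)\le2\le g\Gamma/4$. ∎

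**Remark 5.3** *The running time of $\mathcal B$ was used only to bound the cost of computing mutations and evaluating hypotheses. If these costs are disregarded, polynomially many SQs of inverse-polynomial tolerance suffice for strictly monotone evolution over $\{0,1\}^n$, with polynomial pool size, sample size and number of generations.*

If $\mathrm P=\mathrm{NP}$, the oracle can be simulated in polynomial time. This gives our last statement.

**Corollary 5.4** *Let $L$ be soft. If some efficiently SQ learnable class over $\{0,1\}^n$ is not strictly monotonically evolvable with $L$ by randomized hypotheses, then $\mathrm P\ne\mathrm{NP}$.*
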